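# Each ReLU Layer Costs a Logarithm: Worst-Case Effective Sample Size of Wide ℓ₁-Normalized Networks on Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On independent data, the complexity of a norm-controlled ReLU network grows at most like the square root of its depth. We show that this law fails for dependent data unless one also pays for the mixing time.

Consider networks with $D$ ReLU layers, unrestricted width, inputs in $[-1,1]^n$, and incoming weights of $\ell_1$ norm at most one at every unit. For fixed $D$ and $N^{8(D+2)}\le n\le e^{\sqrt N}$, we prove that their sequential Rademacher complexity on $N$ observations is $(\log N)^{D/2+o(1)}\sqrt{\log n/N}$. The same expression is the minimax excess absolute error of one-step forecasting on stationary, exponentially $\beta$-mixing sequences with mixing time $\tau=N^a\le N/\log n$, for fixed $a>0$. The effective sample size is therefore $N/(\log N)^{D+o(1)}$. When $D$ and $\log n$ are of order $\log^2N$, it falls to $N/\tau^{1+o(1)}$, the value given by blocking.

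The proofs rest on a contraction inequality for ReLU along martingales that loses a factor $\sqrt{\log N\log\log N}$. We show that $\sqrt{\log N}$ is unavoidable for a single neuron, and that this loss can be incurred again at every layer.

## 1. Introduction

Deep forecasters, including temporal convolutional networks (TCNs), are often trained on one long dependent sequence. Gahtan and Bronstein [1] ask how much information such a sequence carries and how that amount interacts with the architecture. They extract nearly independent anchors by blocking, apply a norm-based bound with $\sqrt D$ depth dependence, and propose comparing models at a matched effective sample size. Two gaps remain.

**Gap 1: It is not known when a network must pay for mixing.** Blocking retains about $N/\tau$ observations, up to a logarithm, where $\tau$ is the mixing time. A norm-controlled linear forecaster need not pay this price, because online learning gives it the i.i.d. rate on every stationary sequence. Deep networks could behave like either extreme.

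**Gap 2: The depth dependence of mixing-free bounds is not known.** Mixing-free guarantees use sequential Rademacher complexity. The available width-independent bound loses a factor of order $\log^{3/2}N$ per layer [2], whereas the i.i.d. bound loses $\sqrt D$ in total [3]. It is natural to suspect that the difference comes from the proof technique.

**Our approach: determine the cost of one layer, then show that it compounds.** A ReLU unit can expose the relative sign of two groups of weights while their common sign stays hidden. An input sequence that depends on its past can repeat this at logarithmically many scales, using the same norm budget at each. Grothendieck's inequality then allows the next layer to repeat the construction.

For the $\ell_1$-normalized class of Section 3, we make three contributions.

1. **The cost of one layer.** ReLU increases a martingale measure of complexity by a factor $O(\sqrt{\log N\log\log N})$. A factor of order $\sqrt{\log N}$ is necessary (Theorem 4.1 and Proposition 4.2).
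2. **The depth law.** For fixed depth, unrestricted width and polynomially large input dimension, the sequential complexity is $(\log N)^{D/2+o(1)}\sqrt{\log n/N}$. The lower bound extends to depths of order $\log N$, in dimension $N^{O(D)}$, and is exponential in $D$ there (Theorem 4.6).
3. **An effective sample size that depends on depth.** For worst-case forecasting with absolute loss, high-dimensional inputs and $\tau=N^a$, we identify the effective sample size at fixed depth and at depth $\log^2N$ (Theorem 4.7 and Corollary 5.1).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 applies them to model comparison. Full proofs are in Appendix A.

## 2. Related Work

**Generalization under dependence.** Blocking bounds go back to Yu [4] and, for Rademacher complexity, to Mohri and Rostamizadeh [5]. Deb and Mukherjee [6] study the trade-off between mixing and bracketing entropy. Ziemann et al. [7] remove the mixing time from the leading term for square loss under a norm-equivalence condition. Kuznetsov and Mohri [8] bound forecasting error through sequential complexities.

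**Norm-based bounds for deep networks.** Golowich, Rakhlin and Shamir [3] replaced the exponential depth factor of earlier bounds [9] by $\sqrt D$. Recent size-independent analyses include [10, 11]. These results treat the inputs as fixed before the random signs are drawn. Our lower bound shows that the improvement of [3] for $\ell_1$ constraints cannot extend to inputs that depend on earlier signs.

**Sequential complexities.** Rakhlin, Sridharan and Tewari [2, 12] related sequential Rademacher complexity to online learning and uniform martingale laws. Their network bound concerns the class studied here and is the closest earlier result. They asked whether the logarithmic factors in sequential contraction can be removed. Block, Dagan and Rakhlin [13] obtain results without these factors under additional complexity assumptions. Proposition 4.2 shows that some assumption is needed. Doron-Arad, Mehalel and Mossel [14] give online bounds for ReLU networks of prescribed width.

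**Borrowed tools.** Our complexity measure is a finite-horizon form of Pisier's martingale cotype [15]. The upper bound uses tangent-sequence symmetrization [12] and an entropy version of the idea of encoding a hypothesis by its mistakes [16]. The lower bound uses Grothendieck's inequality with Krivine's constant [17]. Its splitting operation is a random access code with shared randomness [18]. The conversion from regret to last-step risk follows the averaging argument in [19].

## 3. Preliminaries

The letters $c,C$ denote positive universal constants, which may change between occurrences. Logarithms are natural, $\sigma(v)=\max(v,0)$, and $N\ge16$.

**Model class.** On $[-1,1]^n$ define
$$
\mathcal F_0=\{x\mapsto\langle w,x\rangle:\|w\|_1\le1\},\qquad
\mathcal F_D=\Big\{\sum_jw_j\,\sigma\circ f_j:\ \sum_j|w_j|\le1,\ f_j\in\mathcal F_{D-1}\Big\},
$$
where the sums are finite. Each class is convex and symmetric. Its members are bounded by one and vanish at the origin. Also $\frac12\mathcal F_0\subseteq\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$.

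**Remark 3.1 (Relation to TCNs).** A bias-free ReLU TCN whose filters and readout each have $\ell_1$ norm at most one belongs to $\mathcal F_D$, with $n$ the number of entries in its context window. Conversely, every member of $\mathcal F_D$ is such a TCN acting on a last frame with $n$ features. This normalization differs from the $\ell_{2,1}$ budget of [1], which sums over filters.

**Rademacher complexities.** For independent uniform signs $\varepsilon_t$, let
$$
\mathfrak R^{\rm seq}_N(\mathcal F)=\sup_{(x_t)}\ \mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{t=1}^N\varepsilon_tf\big(x_t(\varepsilon_1,\dots,\varepsilon_{t-1})\big).
$$
This measures a generalization gap. If the labels are $y_t=\varepsilon_t$, the average conditional squared risk of $f$ exceeds its training error by exactly $\frac2N\sum_t\varepsilon_tf(x_t)$.

Restricting to constant $x_t$ gives the worst-case classical complexity $\mathfrak R_N$. By [3, Theorem 2],
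$$
\mathfrak R_N(\mathcal F_D)\le C\sqrt{\frac{D+\log 2n}{N}}.\tag{1}
$$

**Forecasting from one sequence.** Let $(x_t,y_t)\in[-1,1]^n\times[-1,1]$ be stationary. Its coefficient $\beta(r)$ is the total variation distance between the joint law of the examples up to time $0$ and from time $r$ onward, and the product of these two laws.

**Assumption 3.2 (Mixing time $\tau\ge1$).** For all $r\ge1$, $\beta(r)\le2e^{-r/\tau}$.

A forecaster sees $(x_t,y_t)_{1\le t<N}$ and $x_N$, and outputs $\hat y_N$. It may be randomized and need not be a network. The minimax excess risk is
$$
\mathcal E_N(D,\tau)=\inf_{\text{forecasters}}\ \sup_{\text{processes}}\Big(\mathbb E|\hat y_N-y_N|-\inf_{f\in\mathcal F_D}\mathbb E|f(x_N)-y_N|\Big),
$$
where the supremum is over stationary processes satisfying Assumption 3.2.

**Martingale variation.** For a class $\mathcal F$ of functions with values in $[-1,1]$, put
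$$
V_N(\mathcal F)^2=\sup\sum_{t=1}^N\mathbb E\big\|\mathbb E[g\mid\mathcal G_t]-\mathbb E[g\mid\mathcal G_{t-1}]\big\|_\infty^2 .
$$
The supremum is over finite probability spaces, filtrations $\mathcal G_0\subseteq\dots\subseteq\mathcal G_N$, and random $g\in\mathcal F$.

**Lemma 3.3.**

1. $\mathfrak R_N^{\rm seq}(\mathcal F)\le V_N(\mathcal F)/\sqrt N$.
2. $V_{2N}(\mathcal F)^2\le2V_N(\mathcal F)^2$.
3. If $0\in\mathcal F$, then $V_N(\operatorname{conv}(\mathcal F\cup-\mathcal F))\le2V_N(\mathcal F)$.
4. $V_N(\mathcal F_0)^2\le2\log2n$.

## 4. Depth Scaling under Dependence

### 4.1 The cost of one layer

**Theorem 4.1 (ReLU contraction).** For every class $\mathcal F$ of functions with values in $[-1,1]$,
$$
V_N(\sigma\circ\mathcal F)\le C\sqrt{\log N\,\log\log N}\;\max\{V_N(\mathcal F),1\}.
$$

**Proof sketch (full proof in Appendix A.2).** At each of about $\log N$ scales, we reveal enough information to locate the preactivation to that accuracy. Once its sign is known, ReLU acts linearly. The estimated sign typically changes at only a bounded number of scales. Cauchy–Schwarz therefore charges the square root of the number of scales.

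**Proposition 4.2 (One neuron).** Let $\mathcal L=\{x\mapsto\langle w,x\rangle:\|w\|_2\le1\}$ on the Euclidean unit ball of $\mathbb R^N$. Then $V_N(\mathcal L)\le1$, and
$$
\mathfrak R_N^{\rm seq}(\mathcal L)\le\frac1{\sqrt N},\qquad
\mathfrak R_N^{\rm seq}(\sigma\circ\mathcal L)\ge c\sqrt{\frac{\log N}{N}}.
$$

**Proof sketch (full proof in Appendix A.3).** Place the coordinates at the leaves of a binary tree, and store at each internal node the relative sign of its two subtrees. These signs can be read from the bottom up. Level $j$ supplies $2^j$ signs, each with margin of order $2^{-j/2}$, so all levels contribute equally.

### 4.2 Compounding the cost across layers

**Definition 4.3 (Code).** A *code* of depth $D$, dimension $n$ and error $\delta$ has steps $t=1,\dots,L$, divided into consecutive blocks, and margins $\gamma_t\in(0,1]$. It consists of networks $f_\varepsilon\in\mathcal F_D$ and inputs $x_t(\varepsilon,s)\in[-1,1]^n$, for $\varepsilon\in\{\pm1\}^L$ and $s=\pm1$, such that
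$$
|f_\varepsilon(x_t(\varepsilon,s))-s\gamma_t\varepsilon_t|\le\delta .
$$
The input $x_t(\varepsilon,s)$ may depend on $\varepsilon$ only through earlier bits of the same block.

**Lemma 4.4 (Operations on codes).** Each operation below turns a code into a new code. New steps stay in the block of the step they replace.

- **Split.** Given integers $1\le K_t\le N$, step $t$ becomes $K_t$ steps of margin $\gamma_t/(2\sqrt{K_t})$. The depth is unchanged. If the old inputs depend on no bits, neither do the new ones.
- **Layer.** Given $J\ge1$ with $2^J\le N$, step $t$ becomes $2^j$ steps of margin $\gamma_t2^{-j/2}/8$ for each $j=0,\dots,J-1$. The depth increases by one.
- **Stack.** If all $\gamma_t\le1/(4d)$, step $t$ becomes $d$ steps of margin $\gamma_t/8$. The depth increases by $d$.

Split and Layer multiply the dimension by at most $N^4$ and add at most $1/N$ to the error. Stack multiplies the dimension by at most $2^{d+3}$ and does not increase the error.

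**Proof sketch (full proof in Appendix A.4).** By Grothendieck's inequality, one step run on many copies of a code simulates a Euclidean inner product. Layer inserts the tree of Proposition 4.2 into this inner product, which multiplies $\sum_t\gamma_t^2$ by $J/64$. Stack gives each level of a tree its own ReLU layer and keeps a constant fraction of the margin.

**Lemma 4.5 (From codes to time series).** Let $D\ge1$ and $2\le T\le\min\{\tau/4,N\}$. Suppose a code with networks in $\mathcal F_D$ and dimension at most $n$ has at least $4N/T$ blocks of $T$ steps each. If all its margins equal $\gamma$ and its error is at most $\gamma/4$, then
$$
\mathfrak R_N^{\rm seq}(\mathcal F_D)\ge3\gamma/4,\qquad \mathcal E_N(D,\tau)\ge\gamma/8 .
$$

**Proof sketch (full proof in Appendix A.5).** A finite Markov chain plays randomly chosen blocks, separated by geometric pauses. On a first visit to a block, the next label is unpredictable.

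### 4.3 Main bounds

**Theorem 4.6 (Depth law).** For all $D\ge0$ and $n\ge1$,
$$
\mathfrak R_N^{\rm seq}(\mathcal F_D)\le(C\log N\,\log\log N)^{D/2}\sqrt{\frac{2\log 2n}{N}} .
$$
If $1\le D\le c\log N$ and $N^{8(D+2)}\le n\le e^{\sqrt N}$, then
$$
\mathfrak R_N^{\rm seq}(\mathcal F_D)\ge\Big(\frac{c\log N}{D}\Big)^{D/2}\sqrt{\frac{\log n}{N}} .
$$

When $D$ is a sufficiently small multiple of $\log N$, the first factor in the lower bound is at least $2^D$. Thus (1) has no sequential analogue that loses only a polynomial in $D$ and $\log N$.

**Theorem 4.7 (Minimax forecasting).**

(a) For all $D\ge0$, $n\ge1$ and $\tau\ge1$,
$$
\mathcal E_N(D,\tau)\le C\min\left\{(C\log N\,\log\log N)^{D/2}\sqrt{\frac{\log2n}{N}},\ \sqrt{\frac{\tau\log N\,(D+\log2n)}{N}}\right\}.
$$
The first bound holds for all stationary processes, without Assumption 3.2.

(b) If $1\le D\le c\log\tau$, $n\ge N^{8(D+2)}$ and $\tau\log n\le N$, then
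$$
\mathcal E_N(D,\tau)\ge\Big(\frac{c\log\tau}{D}\Big)^{D/2}\sqrt{\frac{\log n}{N}} .
$$

(c) For every $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ with the following property. If $\tau\ge C_\alpha$, $D\ge C_\alpha\log\tau$, $n\ge N^{C_\alpha}$ and $\tau\log n\le N$, then
$$
\mathcal E_N(D,\tau)\ge c_\alpha\sqrt{\frac{\tau^{1-\alpha}\log n}{N}} .
$$

**Proof sketch (full proofs in Appendix A.6).** The upper bounds follow from iterating Theorem 4.1 and from blocking. The lower bounds start from a linear code and apply Layer or Stack repeatedly.

## 5. Consequences for Fair Comparison

In dimension $n\ge2$, define
$$
N_{\rm eff}(D,\tau)=\frac{\log n}{\mathcal E_N(D,\tau)^2}.
$$
When $D=O(\log n)$, this is, up to constants, the sample size at which the i.i.d. bound (1) equals the minimax forecasting error.

**Corollary 5.1.** Fix $a\in(0,1)$, let $\tau=N^a$, and let $N\to\infty$.

1. If $D\ge1$ is fixed, $n\ge N^{8(D+2)}$ and $\tau\log n\le N$, then $N_{\rm eff}=N/(\log N)^{D+o(1)}$.
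2. If $D$ and $\log n$ are both of order $\log^2N$, then $N_{\rm eff}=N/\tau^{1+o(1)}$.

The first statement follows from parts (a) and (b) of Theorem 4.7. The second follows from (a) and from (c) with $\alpha$ arbitrarily small.

Both statements apply when $\log n$ is of order $\log^2N$. They then concern the same family of processes, so no count depending only on $N$ and $\tau$ is correct for every depth.

This bears on the finding of [1] that stronger dependence can help at a matched effective sample size. At fixed depth, the count $N/\tau$ understates the available information by a factor $\tau^{1-o(1)}$. Matching that count gives the more dependent sequence a real advantage. In the deep regime of Corollary 5.1, the worst-case advantage shrinks to $\tau^{o(1)}$.

## 6. Conclusion

For wide $\ell_1$-normalized networks with high-dimensional inputs, depth determines how much of a dependent sequence is usable in the worst case. With polynomial mixing time, each of a fixed number of ReLU layers costs one logarithmic factor of sample size, up to iterated logarithms. At depth of order $\log^2N$, the cost reaches the mixing time, up to subpolynomial factors.

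**Limitations.** The bounds at fixed depth differ by a factor of order $(\log\log N)^{D/2}$, with constants depending on $D$. For $\tau=N^{o(1)}$, the dependence on $\tau$ is not matched. The lower bounds use large widths, large input dimension and constructed processes. They do not establish the same behavior for AR(1) data, or for Frobenius or $\ell_{2,1}$ budgets. The minimax results concern absolute loss, and we make no claim of computational efficiency.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 3.3

(1) Let $g$ nearly attain the inner supremum in $\mathfrak R_N^{\rm seq}$, and put $M_t=\mathbb E[g\mid\varepsilon_{\le t}]$. Then $\mathbb E[\varepsilon_tg(x_t)]=\mathbb E[\varepsilon_t(M_t-M_{t-1})(x_t)]$. Sum over $t$ and apply Cauchy–Schwarz.

(2) Cut the filtration into two halves.

(3) Write $g$ as a finite convex combination. Use extra randomness to select one of its terms with the corresponding probability, which leaves every $\mathbb E[g\mid\mathcal G_t]$ unchanged. The selected function has the form $g^+-g^-$ with $g^\pm\in\mathcal F$, one of them zero. Apply Minkowski's inequality.

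(4) By the same randomization, assume that $g$ is one of the $2n$ signed coordinate functions. Let $p_t$ be its conditional law given $\mathcal G_t$. By Pinsker's inequality, the squared increment is at most $\|p_t-p_{t-1}\|_1^2\le2\,\mathrm{KL}(p_t\|p_{t-1})$. The expected divergences sum to at most the entropy of $g$, which is at most $\log2n$. ∎

### A.2 Proof of Theorem 4.1

Put $V=\max\{V_N(\mathcal F),1\}$ and $J=\lceil\log_2N\rceil$. Fix a random $g\in\mathcal F$ and a filtration $(\mathcal G_t)$, and let $M_t=\mathbb E[\sigma\circ g\mid\mathcal G_t]$. We write $\mathcal A\vee Z$ for the $\sigma$-field generated by $\mathcal A$ and a variable $Z$. The letters $H$ and $I$ denote entropy and mutual information.

**Step 1: Reduction to fair signs.** Let $Z_t$ be the realized atom of $\mathcal G_t$. Draw $Z'_t$ from the conditional law of $Z_t$ given $\mathcal G_{t-1}$, using fresh randomness, and draw independent fair signs $\varepsilon_t$. Let $\Pi_t=(Z_t,Z'_t)$ if $\varepsilon_t=1$, and $\Pi_t=(Z'_t,Z_t)$ otherwise. Define
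$$
\mathcal B_0=\mathcal G_0,\qquad\mathcal A_t=\mathcal B_{t-1}\vee\Pi_t,\qquad\mathcal B_t=\mathcal A_t\vee\varepsilon_t .
$$
Given $\mathcal B_{t-1}$, the atoms $Z_t,Z'_t$ are i.i.d. Hence $\varepsilon_t$ is fair given $\mathcal A_t$. The added variables up to time $t$ are conditionally independent of $g$ given $\mathcal G_t$, so $\mathbb E[\sigma\circ g\mid\mathcal B_t]=M_t$.

Let $M_t^{(1)},M_t^{(2)}$ be the values of $M_t$ on the two atoms listed in $\Pi_t$. Choose an $\mathcal A_t$-measurable point $x_t$ such that
$$
a_t=\tfrac12(M_t^{(1)}-M_t^{(2)})(x_t)\quad\text{satisfies}\quad|a_t|\ge\tfrac14\|M_t^{(1)}-M_t^{(2)}\|_\infty .
$$
Put $Y_t=g(x_t)$ and $A^2=\sum_t\mathbb Ea_t^2$. Then $\mathbb E[\varepsilon_t\sigma(Y_t)\mid\mathcal A_t]=a_t$. This identity and Jensen's inequality give
$$
A^2=\mathbb E\sum_ta_t\varepsilon_t\sigma(Y_t),\qquad\sum_t\mathbb E\|M_t-M_{t-1}\|_\infty^2\le16A^2.\tag{2}
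$$
It suffices to prove $A\le CV\sqrt{J\log J}$.

**Step 2: Information at one scale.** For $1\le j\le J$, let $s_j=2^{-j}$. We define integer variables $O_t^j$ recursively in $t$.

Set $\mathcal A_t^j=\mathcal A_t\vee O^j_{<t}$ and $\mu=\mathbb E[Y_t\mid\mathcal A_t^j]$. Let $O^\circ$ be $(Y_t-\mu)/s_j$ rounded toward zero. Put
$$
O_t^j=\begin{cases}O^\circ,&\text{if }\mathbb P(O^\circ\ne0\mid\mathcal A_t^j)\ge J^{-3},\\[2pt]O^\circ\mathbf 1\{|O^\circ|\ge J\},&\text{otherwise,}\end{cases}
\qquad\hat Y_t^j=\mu+s_jO_t^j .
$$
In both cases,
$$
|Y_t-\hat Y_t^j|\le Js_j,\qquad\mathbb P\big(|Y_t-\hat Y_t^j|>s_j\mid\mathcal A_t\big)\le J^{-3}.\tag{3}
$$

On the event $O_t^j=k\ne0$, the difference $Y_t-\mu$ has the sign of $k$ and modulus at least $s_j|k|$. Therefore
$$
s_j|O_t^j|\le\big|\mathbb E[Y_t\mid\mathcal A_t^j\vee O_t^j]-\mu\big| .
$$
The fields $\mathcal A_t^j\subseteq\mathcal A_t^j\vee O_t^j\subseteq\mathcal A_{t+1}^j$ form a filtration with at most $2N$ steps, and $x_t$ is $\mathcal A_t^j$-measurable. Lemma 3.3(2) gives
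$$
\sum_t\mathbb E(O_t^j)^2\le2V^2/s_j^2 .
$$

For a variable $O$ supported on $S\subseteq\mathbb Z$ and any $\lambda>0$, Gibbs' inequality gives
$$
H(O)\le\lambda\,\mathbb EO^2+\log\sum_{k\in S}e^{-\lambda k^2}.
$$
Apply this on each atom of $\mathcal A_t^j$. In the first case of the definition, take $\lambda=3\log J$. The last term is then at most $4J^{-3}\le4\mathbb EO^2$. In the second case, take $\lambda=1$. The last term is then at most $4e^{-J^2}\le4/N$. Summing over $t$,
$$
h_j:=\sum_tH(O_t^j\mid\mathcal A_t^j)\le CV^2s_j^{-2}\log J.\tag{4}
$$
For $j=0$, put $s_0=1$ and $O_t^0=\hat Y_t^0=0$. Then (3) and (4) hold for $j=0$ as well.

**Step 3: Linearization.** Let $\chi_t^j=\mathbf 1\{\hat Y_t^j>2s_j\}$ and $b_t^j=\chi_t^j-\chi_t^{j-1}$. Since $\chi_t^0=0$, (3) gives
$$
\Big|\sigma(Y_t)-\sum_{j=1}^Jb_t^jY_t\Big|\le(J+2)2^{-J}\le C/\sqrt N .
$$
By (2) and Cauchy–Schwarz,
$$
A^2\le CA+\sum_{j=1}^JS_j,\qquad S_j=\mathbb E\sum_ta_tb_t^j\varepsilon_tY_t.\tag{5}
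$$

Fix $j$, and write $O_t=(O_t^j,O_t^{j-1})$ and $\mathcal H_t=\mathcal A_t\vee O_{\le t}$. Define
$$
m_t=\mathbb E[Y_t\mid\mathcal H_t],\qquad m'_t=\mathbb E[Y_t\mid\mathcal H_t\vee\varepsilon_t],\qquad\rho_t=\mathbb E[\varepsilon_t\mid\mathcal H_t].
$$
Both $a_t$ and $b_t^j$ are $\mathcal H_t$-measurable, so
$$
S_j=\mathbb E\sum_ta_tb_t^j\varepsilon_t(m'_t-m_t)+\mathbb E\sum_ta_tb_t^jm_t\rho_t.\tag{6}
$$
Lemma 3.3(2), applied to the filtration $\mathcal H_t\subseteq\mathcal H_t\vee\varepsilon_t\subseteq\mathcal H_{t+1}$, gives $\sum_t\mathbb E(m'_t-m_t)^2\le2V^2$.

Pinsker's inequality gives $\mathbb E\rho_t^2\le2I(\varepsilon_t;O_{\le t}\mid\mathcal A_t)$. Moreover,
$$
\begin{aligned}
I(\varepsilon_t;O_{\le t}\mid\mathcal A_t)&=H(O_{\le t}\mid\mathcal A_t)-H(O_{\le t}\mid\mathcal B_t)\\
&\le H(O_t\mid\mathcal A_t\vee O_{<t})+H(O_{<t}\mid\mathcal B_{t-1})-H(O_{\le t}\mid\mathcal B_t).
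\end{aligned}
$$
The last two terms telescope to a nonpositive sum. Hence $\sum_t\mathbb E\rho_t^2\le2(h_j+h_{j-1})$.

Apply Cauchy–Schwarz to (6), use (4), and bound $m_t^2$ by $\mathbb E[Y_t^2\mid\mathcal H_t]$. This gives
$$
S_j\le CV\sqrt{w_j\log J},\qquad w_j=\mathbb E\sum_ta_t^2(b_t^j)^2\big(1+Y_t^2/s_j^2\big).\tag{7}
$$

**Step 4: Summing over scales.** If $b_t^j\ne0$, exactly one of $\chi_t^j,\chi_t^{j-1}$ equals one. The first bound in (3) then forces $|Y_t|\le2(J+2)s_j$.

If, in addition, the two estimates have errors at most $s_j$ and $s_{j-1}$ respectively, then $s_j<Y_t\le6s_j$. This can hold for at most three values of $j$. The complementary event has conditional probability at most $2J^{-3}$ given $\mathcal A_t$. Thus
$$
\mathbb E\Big[\sum_{j=1}^J(b_t^j)^2\big(1+Y_t^2/s_j^2\big)\ \Big|\ \mathcal A_t\Big]\le3\cdot37+J\cdot2J^{-3}\big(1+4(J+2)^2\big)\le C .
$$
It follows that $\sum_jw_j\le CA^2$. Combining (5) and (7) yields $A^2\le CA+CVA\sqrt{J\log J}$, as required. ∎

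### A.3 The tree construction and proof of Proposition 4.2

Consider the full binary tree of height $J$, and write $|u|$ for the depth of a node $u$. Assign the standard basis vectors of $\mathbb R^{2^J}$ to the leaves. Given signs $b_u$ at the internal nodes, define
$$
e_u=\frac{e_{u0}+b_ue_{u1}}{\sqrt2},\qquad\theta_u^s=\frac{e_{u0}+s\,e_{u1}}{\sqrt2}\quad(s=\pm1).
$$
These are unit vectors. The vector $\theta_u^s$ depends only on $s$ and the signs strictly below $u$.

The restriction of $e_{\rm root}$ to the leaves below $u$ is $\pm2^{-|u|/2}e_u$. Therefore
$$
|\langle e_{\rm root},\theta_u^s\rangle|=2^{-|u|/2}\,\frac{1+sb_u}{2}.\tag{8}
$$

Orthogonality of Euclidean martingale increments gives $V_N(\mathcal L)\le1$. Lemma 3.3(1) then gives the upper bound in the proposition.

For the lower bound, take $J=\lfloor\log_4N\rfloor$ and visit the internal nodes from the deepest level upward. At node $u$, present $\theta_u^+$ for $K_u=\lfloor N2^{-|u|}/J\rfloor\ge1$ rounds. Let $S_u$ be the sum of the random signs in those rounds. Set $b_u=1$ if $S_u\ge0$, and $b_u=-1$ otherwise. This uses at most $N$ rounds, and the remaining inputs are zero.

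Average over the two hypotheses $w=\pm e_{\rm root}$. By (8) and Khintchine's inequality,
$$
N\,\mathfrak R_N^{\rm seq}(\sigma\circ\mathcal L)\ge\frac14\sum_u2^{-|u|/2}\,\mathbb E|S_u|\ge c\sqrt{N/J}\sum_u2^{-|u|}=c\sqrt{NJ}.\qquad∎
$$

### A.4 Proof of Lemma 4.4

Copies of a network always act on disjoint sets of input coordinates.

**Simulating inner products.** Let $\mathcal S$ be the set of Euclidean normalizations of the nonzero vectors in $\{-1,0,1\}^N$.

We use Grothendieck's inequality, whose constant is less than $2$ [17], in its dual form. For any finite set of unit vectors, the matrix $(\langle a,b\rangle/2)_{a,b}$ is a convex combination of matrices $(p(a)q(b))_{a,b}$, where $p$ and $q$ take values $\pm1$.

Sample $M=6N^3$ terms independently from this combination. By Hoeffding's inequality, some entry has error greater than $1/N$ with probability at most $2\cdot9^Ne^{-3N}<1$. So there are maps $P,Q:\mathcal S\to\{\pm1\}^M$ with
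$$
\Big|\frac1M\langle P(a),Q(b)\rangle-\frac12\langle a,b\rangle\Big|\le\frac1N\qquad(a,b\in\mathcal S).
$$

Given a code and a sequence $\mathbf a=(a_t)\in\mathcal S^L$, define bit strings $\varepsilon^1,\dots,\varepsilon^M$ by $\varepsilon_t^i=P(a_t)_i$. Put
$$
F_{\mathbf a}(x^1,\dots,x^M)=\frac1M\sum_{i=1}^Mf_{\varepsilon^i}(x^i),\qquad
X_t(\mathbf a,b)=\big(x_t(\varepsilon^i,Q(b)_i)\big)_{i\le M}.
$$
By convexity, $F_{\mathbf a}\in\mathcal F_D$. The input $X_t(\mathbf a,b)$ depends only on $b$ and on the earlier $a_{t'}$ in the same block. Moreover,
$$
\Big|F_{\mathbf a}(X_t(\mathbf a,b))-\frac{\gamma_t}{2}\langle a_t,b\rangle\Big|\le\delta+\frac1N.\tag{9}
$$

**Split.** Let $a_t$ be the vector of the $K_t$ new bits, divided by $\sqrt{K_t}$ and padded with zeros. To query its $i$th bit with sign $s$, take $b$ to be $s$ times the $i$th basis vector. Equation (9) gives the stated margin and error. If the old inputs depend on no bits, $X_t$ depends only on $b$.

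**Layer.** For each old step $t$, take a tree of height $J$. Its signs $b_u$ are the new bits, ordered from the deepest level upward. Let $a_t=e_{\rm root}$ for this tree. After padding, $e_{\rm root}$ and all $\theta_u^s$ belong to $\mathcal S$.

Use the network
$$
(x',x'')\mapsto\tfrac14\big(|F_{\mathbf a}(x')|-|F_{\mathbf a}(x'')|\big).
$$
It belongs to $\mathcal F_{D+1}$ because $|v|=\sigma(v)+\sigma(-v)$.

Query step $(t,u)$ with sign $s$ at the input $\big(X_t(\mathbf a,\theta_u^s),X_t(\mathbf a,\theta_u^{-s})\big)$. This input depends only on earlier bits of the block. By (8) and (9), the output is $sb_u\gamma_t2^{-|u|/2}/8$, with error at most $\delta+1/N$.

In both operations, the dimension grows by a factor of at most $2M\le N^4$.

**Stack.** Let $b_1,\dots,b_d$ be the new bits that replace step $t$, and put $b_{d+1}=-1$. Take copies of the code indexed by $v\in\{0,1\}^{d+1}$. Copy $v$ stores the bit $\prod_{l\le d+1}b_l^{v_l}$ at step $t$. Write $h_0(v)$ for its output.

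Introduce $d$ further input coordinates $z_1,\dots,z_d$, and let $\eta=1/(2d)$. For $l=1,\dots,d$, define
$$
h_l(v_{l+1},\dots,v_{d+1})=\sigma\Big(\frac{1-\eta}{2}\sum_{v_l\in\{0,1\}}h_{l-1}(v_l,\dots,v_{d+1})+\frac{\eta z_l}{2}\Big),
$$
and set $G=\frac12(h_d(0)+h_d(1))$. The function $z_l/2$ belongs to the class at every depth, so $G\in\mathcal F_{D+d}$.

To query $b_j$ with sign $s$, query copy $v$ at step $t$ with sign $s^{v_j}\prod_{l<j}b_l^{v_l}$. These inputs depend only on earlier bits of the block. If $j=1$, set all $z_l=0$. Otherwise set $z_1=1$, $z_j=-(1-\eta)^{j-1}$, and the remaining $z_l=0$.

First suppose the outputs of the copies have no error. Then
$$
h_0(v)=\gamma_t(sb_j)^{v_j}\prod_{l>j}b_l^{v_l}.
$$
Since $\gamma_t\le\eta/2$, all preactivations at levels below $j$ are nonnegative. The offset cancels at level $j$, leaving
$$
h_j=(1-\eta)^j\gamma_t\,\mathbf 1\{sb_j=1\}\ \sigma\Big(\prod_{l>j}b_l^{v_l}\Big).
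$$
Exactly half of these products are positive, because $b_{d+1}=-1$. All later preactivations are nonnegative. Hence
$$
G=\tfrac12(1-\eta)^d\gamma_t\,\mathbf 1\{sb_j=1\}.
$$

Take half the difference of two copies of $G$, queried with signs $s$ and $-s$. Its value is $(1-\eta)^d\gamma_tsb_j/4$. Since $(1-\eta)^d\ge1/2$, scaling down gives margin exactly $\gamma_t/8$.

The construction is $1$-Lipschitz in the outputs of the copies, in the maximum norm, so the error remains at most $\delta$. Its dimension is $2(2^{d+1}n+d)\le2^{d+3}n$. ∎

### A.5 Proof of Lemma 4.5

Pad the inputs to dimension $n$, and always query with $s=1$. Playing the first $N$ steps of the code and choosing the network $f_\varepsilon$ gives $\mathfrak R_N^{\rm seq}\ge3\gamma/4$.

For forecasting, let $m\ge4N/T$ be the number of blocks. Define a Markov chain with one idle state and states $(i,u)\in[m]\times[T]$. From the idle state, it starts a uniformly chosen block with probability $1/T$ and otherwise stays idle. It traverses a block in order and then returns to the idle state. We start it in its stationary law, under which it is idle with probability $1/2$.

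From any state, the chain is idle after $T$ steps with probability at least $(1-1/T)^T\ge1/4$. Doeblin's coupling gives
$$
\beta(r)\le(3/4)^{\lfloor r/T\rfloor}\le2e^{-r/(4T)}\le2e^{-r/\tau}.
$$

Fix $\varepsilon$. In the idle state, emit the example $(0,0)$. In state $(i,u)$, emit $\big(x_{i,u}(\varepsilon,1),\gamma\varepsilon_{i,u}\big)$. The examples are functions of the chain, so they satisfy Assumption 3.2. The risk of $f_\varepsilon$ is at most $\gamma/8$.

Now draw $\varepsilon$ uniformly, independently of the chain. With probability $1/2$, time $N$ lies in a visit to some block. At most $N/T+1\le m/2$ other visits meet the observation window. Given the timing of the visits, their block indices are independent and uniform. So, with probability at least $1/4$, time $N$ lies in a block that has no other visit in the window.

Condition on such a path, ending at $(i,u)$. The forecaster's data depend only on bits of other blocks and on the bits $\varepsilon_{i,u'}$ with $u'<u$. The target is therefore $\pm\gamma$ with equal probabilities, independently of those data. Its conditional expected absolute error is at least $\gamma$.

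The excess risk, averaged over $\varepsilon$, is at least $\gamma/4-\gamma/8=\gamma/8$. Some fixed $\varepsilon$ attains this bound. ∎

### A.6 Proofs of Theorems 4.6 and 4.7

**Upper bound in Theorem 4.6.** Since $0\in\sigma\circ\mathcal F_{D-1}$, Lemma 3.3(3) and Theorem 4.1 give
$$
V_N(\mathcal F_D)\le C\sqrt{\log N\,\log\log N}\,\max\{V_N(\mathcal F_{D-1}),1\}.
$$
Iterate this inequality and apply parts (4) and (1) of Lemma 3.3.

**Theorem 4.7(a).** We use the following result of [2]. For a loss that is convex and $1$-Lipschitz in the prediction, with predictions and targets in $[-1,1]$, the minimax regret of online supervised learning over $N$ rounds is at most $2N\mathfrak R_N^{\rm seq}(\mathcal F)$.

Choose $i$ uniformly from $[N]$. Run a nearly minimax online algorithm on the last $i$ examples, and output its prediction in round $i$. By stationarity, the expected loss equals the algorithm's average loss over $N$ rounds. The expected loss of the best network in hindsight is at most the best population risk. The excess risk is thus at most $2\mathfrak R_N^{\rm seq}(\mathcal F_D)$, up to an arbitrarily small error. This proves the first bound.

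For the second, put $r=\lceil2\tau\log N\rceil$ and $B=\lfloor(N-1)/r\rfloor$. If $B=0$, the bound is trivial. Otherwise $B\ge cN/(\tau\log N)$.

Apply the definition of $\beta(r)$ successively to the examples at times $N-Br,\dots,N-r,N$. Their joint law is within total variation distance $B\beta(r)\le2/N$ of an i.i.d. law. Use approximate empirical risk minimization on the first $B$ of them. Classical symmetrization, contraction and (1) bound its excess risk by
$$
C\sqrt{(D+\log2n)/B}+C/N .
$$

**The initial code.** In both lower bounds, we will choose a block length $T$ with $64\le T\le\tau/4$. Put
$$
k=\lfloor\tfrac12\log_2n\rfloor,\qquad K=\lceil4N/(kT)\rceil .
$$
The assumption $\tau\log n\le N$ gives $kT\le N$. Hence $K\le5N/(kT)\le N$.

Index $2^k$ input coordinates by $\{\pm1\}^k$. Let $f_\varepsilon$ read coordinate $\varepsilon$, and let coordinate $\varepsilon'$ of the $t$th query equal $s\varepsilon'_t$. This is a code of depth zero with $k$ steps, margin one and no error. Its inputs depend on no bits.

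Split each step into $K$ steps, and declare each resulting step to be its own block. We obtain $kK\ge4N/T$ blocks with margin $\gamma_0=1/(2\sqrt K)$.

**Theorem 4.7(b).** Let
$$
J=\Big\lfloor\frac{\log_4(\tau/4)}{D}\Big\rfloor,\qquad T=J^D2^{(J-1)D}\le4^{JD}\le\tau/4 .
$$
Taking the constant in $D\le c\log\tau$ small enough ensures that $J\ge64$ and that $J$ is at least a constant multiple of $(\log\tau)/D$. It also ensures that $N\ge\tau$ exceeds any prescribed universal constant.

Apply Layer $D$ times to the initial code. Each step now has margin $\gamma_08^{-D}2^{-r/2}$ for some integer $0\le r\le(J-1)D$. Within each block, the numbers $2^{-r}$ sum to $J^D$.

Split a step with exponent $r$ into $2^{(J-1)D-r}$ steps. Every block then has exactly $T$ steps. All margins equal a common value $\gamma$, where
$$
\gamma^2=\frac{(J/64)^D}{16KT}\ge\frac{k\,(J/64)^D}{80N}.\tag{10}
$$
We used $D+2$ operations, so the dimension is at most $2^kN^{4(D+2)}\le n$. The error is at most $(D+2)/N$. This is at most $\gamma/4$, because $D\le\log N$, $\gamma\ge(80N)^{-1/2}$ and $N$ is large. Lemma 4.5 and (10) prove (b), after decreasing $c$.

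**Lower bound in Theorem 4.6.** Use the same code with $\tau=\sqrt N$, and apply the first conclusion of Lemma 4.5.

**Theorem 4.7(c).** Put
$$
d=\lceil64^{1/\alpha}\rceil,\qquad r=\lfloor\log_d(\tau/4)\rfloor,\qquad T=d^r .
$$
For $C_\alpha$ large enough, $r\ge1$, $dr\le D$ and $\tau/(4d)\le T\le\tau/4$.

Scale the networks of the initial code by $1/(2d)$, so that its margins are at most $1/(4d)$. Apply Stack $r$ times. The depth is $dr$, and each block has $T$ steps. Since $64^r\le T^\alpha$, the common margin satisfies
$$
\gamma^2=\frac{64^{-r}}{16d^2K}\ge\frac{k\,T^{1-\alpha}}{80d^2N}.
$$
The dimension is at most $2^kN^42^{(d+3)r}\le\sqrt n\,N^{d+7}$, and the error is at most $1/N$. For $C_\alpha$ large enough, these are at most $n$ and $\gamma/4$ respectively. Lemma 4.5 gives
$$
\mathcal E_N(D,\tau)\ge\gamma/8\ge c_\alpha\sqrt{\tau^{1-\alpha}\log n/N}.\qquad∎
$$
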